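# Data Aggregation at the Optimal Approximation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer that pools sales data must decide, for each feature, which items share a coefficient. Cohen, Zhang, and Jiao (2022) write this decision as a mixed-integer least-squares program, set it aside as intractable, and cluster each feature separately instead. We ask how close to the optimum an efficient method can get. Suppose that demand is linear and that each item's feature correlation matrix has smallest eigenvalue at least $\lambda>0$. We give a polynomial-time algorithm that comes within a factor $(1+\epsilon)/\lambda$ of the optimum, whether the numbers of clusters are prescribed or priced. This is best possible: for rational $\lambda\in(0,1)$, every constant factor below $1/\lambda$ is NP-hard to achieve, even with a common design and two clusters per feature. That result uses a growing number of features. Under the Small-Set Expansion Hypothesis, the same threshold holds with many clusters and a fixed, sufficiently large number of features. Finally, for a common design, we show that clustering each feature once and refitting has worst-case ratio exactly equal to the condition number of the Gram matrix under the best diagonal scaling.

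*Key words:* data aggregation, demand prediction, clustering, approximation algorithms

## 1. Introduction

Two items may respond alike to price and differently to promotions. The demand model of Cohen, Zhang, and Jiao (2022) therefore gives each feature its own clustering of the items. A coefficient may be common to all items, common within clusters, or specific to each stock keeping unit (SKU).

In their Appendix B.2, these authors formulate the joint choice of clusters and coefficients as a mixed-integer program and judge it too large to solve. Their DAC algorithm takes another route. It fits each item separately, selects aggregation levels by hypothesis tests, applies $k$-means to the estimates of each cluster-level feature, and refits. Its guarantees are statistical and concern large samples from a correctly specified model.

This leaves a basic question. On a given data set, how much fit is lost by not solving the program, and how much of that loss is unavoidable? With orthogonal features, the program separates into one-dimensional clustering problems, which are easy. We show that, in general, the answer is set by the smallest eigenvalue of the feature correlation matrices.

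### 1.1. Contributions

All our results concern linear demand with a full-rank design for each item. Let $\lambda$ be a lower bound on the eigenvalues of the items' uncentered feature correlation matrices.

- **An algorithm.** We obtain a $(1+\epsilon)/\lambda$ approximation by solving $O(d^2/\epsilon^2)$ one-dimensional $k$-means problems, where $d$ is the number of features (Proposition 1). The ratio has no further dependence on the numbers of items, features, or clusters.

- **A matching lower bound.** Unless P = NP, no polynomial-time algorithm achieves a constant ratio below $1/\lambda$ when $d$ is part of the input (Proposition 2). Under the Small-Set Expansion Hypothesis, this remains true for a sufficiently large fixed $d$. With two features and small $\lambda$, a ratio of order $1/\lambda$ is already unavoidable unless P = NP (Proposition 3).

- **The exact ratio of one-pass clustering.** For a common design and given aggregation levels, we determine the worst-case ratio of DAC's clustering and refitting steps for every Gram matrix (Proposition 4). With 20 features and pairwise correlations of $1/2$, this ratio is 21, whereas $1/\lambda=2$.

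### 1.2. Related Literature

The closest computational work is Park et al. (2017). They prove NP-hardness when all features share one clustering, and they develop column generation and metaheuristics. To our knowledge, no approximation ratio or approximation threshold was known for feature-specific clusterings.

A second stream is statistical. Tang and Song (2016) and Li and Li (2026) fuse coefficients across tasks, feature by feature, using convex penalties. Cytrynbaum (2020) gives each block of covariates its own latent groups. For categorical predictors, Stokell et al. (2021) combine an exact one-dimensional solver with block coordinate descent, and Behdin et al. (2026) prove cluster recovery for an exact-fusion estimator. We bound the objective value on every data set.

A third stream supplies our tools. Convexifying a quadratic through its diagonal goes back to Hammer and Rubin (1970), and Skutella (2001) combines this device with independent rounding. Our iteration is a variant of the method of Frank and Wolfe (1956). Anagnostopoulos et al. (2012) analyze one-dimension-at-a-time clustering for a different problem, co-clustering.

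Our first reduction passes through binary least squares, which Verdú (1989) proved NP-hard. Like the closest-vector reduction of Arora et al. (1997), it starts from Label Cover. The additional task here is to control the correlation matrix tightly enough to obtain the exact threshold. Raghavendra et al. (2012) use small-set expansion to prove hardness for other problems with cardinality constraints.

Section 2 presents the model, Section 3 the algorithm, and Section 4 the lower bounds. Section 5 analyzes one-pass clustering. The proofs of the propositions are in Appendix B.

## 2. Model

There are $n$ items and $d$ features. Item $i$ has a sales vector $Y_i$ and a design matrix $X_i$ of full column rank. Let $H_i=X_i'X_i$, let $D_i$ be the diagonal part of $H_i$, and let $\hat b_i=H_i^{-1}X_i'Y_i$ be the decentralized estimate. The total squared error of coefficients $b=(b_{i,l})$ exceeds that of the decentralized fit by

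$$L(b)=\sum_{i=1}^n(b_i-\hat b_i)'H_i(b_i-\hat b_i).$$

Write $b_{\cdot,l}\in\mathbb R^n$ for the coefficients of feature $l$, and $\#(v)$ for the number of distinct entries of $v$. Using $k$ values for feature $l$ has a price $c_l(k)\in[0,\infty]$, where $c_l$ is nondecreasing and $c_l(1)<\infty$. The *aggregation problem* is

$$\mathrm{OPT}=\min_b\ \{L(b)+c(b)\},\qquad c(b)=\sum_{l=1}^d c_l\big(\#(b_{\cdot,l})\big).\tag{1}$$

In the *budget form*, $c_l(k)$ is zero for $k\le k_l$ and infinite otherwise. The choices $k_l=1$ and $k_l=n$ give aggregate-level and SKU-level features. Finite prices, such as a fixed charge per coefficient, let the optimization choose the levels.

Some budget or price is needed, since program (27) of Cohen et al. (2022), read literally, is minimized by placing every feature at the SKU level. We omit two side constraints of that program: the bound on the coefficients and the minimum cluster size of two.

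We call an instance *$\lambda$-conditioned*, for $\lambda\in(0,1]$, if

$$H_i\succeq\lambda D_i\quad\text{for all } i.$$

Equivalently, each correlation matrix $D_i^{-1/2}H_iD_i^{-1/2}$ has smallest eigenvalue at least $\lambda$. The instance has a *common design* if all $H_i$ equal one matrix $H$.

An *$\alpha$-approximation* returns $b$ with $L(b)+c(b)\le\alpha\,\mathrm{OPT}$. In statements about running time, all finite inputs are rational. A guarantee for (1) also holds with $L$ replaced by the total squared error, because the two differ by a nonnegative constant. That constant is zero in our lower-bound instances (see Appendix A), so the lower bounds carry over as well.

## 3. Averaged Clustering

Our only subroutine is weighted one-dimensional $k$-means. For $z\in\mathbb R^n$, let

$$\mathrm{KM}_l(z)\in\arg\min_{v\in\mathbb R^n}\Big\{\sum_{i=1}^n(H_i)_{l,l}(v_i-z_i)^2+c_l(\#(v))\Big\}.$$

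Optimal clusters can be taken to be intervals in the sorted order of $z$. Dynamic programming therefore computes $\mathrm{KM}_l(z)$ in $O(n^3)$ operations (Bellman 1973).

**Algorithm 1 (Averaged Clustering).** Given $\lambda$ and $\epsilon\in(0,1]$, set $r=\lceil1/\epsilon\rceil$, $t_0=(r+1)d$, $T=rt_0$, $A_i=H_i-\lambda D_i$, and $S^0=0$.

1. *Cluster repeatedly.* For $t=1,\dots,T$:
   - compute $z_i=\hat b_i-D_i^{-1}A_iS_i^{t-1}/(t+t_0)$ for each item $i$;
   - set $b^t_{\cdot,l}=\mathrm{KM}_l(z_{\cdot,l})$ for each feature $l$;
   - set $S^t=S^{t-1}+b^t-\hat b$.
2. *Average.* Set $b=\frac1T\sum_{t=1}^Tb^t$.
3. *Round.* For $l=1,\dots,d$ in turn, replace $b_{\cdot,l}$ by $\mathrm{KM}_l(z)$, where $z_i=b_{i,l}-[H_i(b_i-\hat b_i)]_l/(H_i)_{l,l}$ is computed from the current $b$. Return the result, $b^{\mathrm{AC}}$.

The first round clusters the decentralized estimates. Later rounds shift the targets to offset errors that reinforce each other through correlated features. The average generally has too many distinct values, and the last step restores a clustered solution.

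**Proposition 1.** *On every $\lambda$-conditioned instance, the following statements hold.*

*(a) Algorithm 1 makes $O(d^2/\epsilon^2)$ calls to $\mathrm{KM}$ and runs in time polynomial in the input size and $1/\epsilon$.*

*(b) Its output satisfies*

$$L(b^{\mathrm{AC}})+c(b^{\mathrm{AC}})\le(1+\epsilon)\min_b\Big\{\frac{L(b)}{\lambda}+c(b)\Big\}\le\frac{1+\epsilon}{\lambda}\,\mathrm{OPT}.$$

The items may have different designs and sample sizes, and no true cluster structure is assumed. The largest eigenvalue of the correlation matrices, which can be of order $d$, does not enter the ratio.

## 4. Optimality of the Guarantee

We next show that the factor $1/\lambda$ cannot be improved.

**Proposition 2.** *Fix a rational $\lambda\in(0,1)$ and a constant $1\le\alpha<1/\lambda$. Computing an $\alpha$-approximation on $\lambda$-conditioned instances is NP-hard. This holds in the budget form, with a common design and $k_l=2$ for every feature.*

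The instances in Proposition 2 have many features. A retailer typically has far more items than features, so we also consider fixed $d$, with the budgets as part of the input.

**Proposition 3.** *Consider the budget form on $\lambda$-conditioned instances with a common design.*

*(a) There is an absolute constant $c_0\in(0,1)$ such that, for every rational $\lambda\in(0,c_0)$, computing a $(c_0/\lambda)$-approximation is NP-hard with $d=2$.*

*(b) Assume the Small-Set Expansion Hypothesis. For every rational $\lambda\in(0,1)$ and $1\le\alpha<1/\lambda$, there is a fixed $d$ for which computing an $\alpha$-approximation is NP-hard, with $H=I-(1-\lambda)\mathbf 1\mathbf 1'/d$.*

Hardness requires either the features or the budgets to grow. If $\sum_lk_l$ is fixed, the argument of Inaba et al. (1994) for $k$-means gives a polynomial-time exact algorithm. Each item has boundedly many possible assignments, whose costs are quadratic polynomials in the $\sum_lk_l$ coefficient values. The signs of the differences between these costs determine an optimal assignment. One can enumerate all realizable sign patterns in polynomial time (Basu et al. 2006) and solve a least-squares problem for each.

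## 5. Comparison with One-Pass Clustering

Consider the budget form with a common design $H$. *One-pass clustering* solves $k_l$-means exactly on $\hat b_{\cdot,l}$ for each $l$. It then minimizes $L$ with those clusters fixed. These are the clustering and refitting steps of DAC when the aggregation levels are given.

Define the optimally scaled condition number (Forsythe and Straus 1955) by

$$\kappa(H)=\min\{\kappa:\ \Gamma\preceq H\preceq\kappa\Gamma\ \text{ for some positive diagonal matrix }\Gamma\}.$$

**Proposition 4.** *Fix $H\succ0$, and let $\lambda$ be the smallest eigenvalue of its correlation matrix.*

*(a) Over all $n$, budgets, and data with $\mathrm{OPT}>0$, the supremum of the ratio of the one-pass loss to $\mathrm{OPT}$ equals $\kappa(H)$. The supremum is unchanged if one then alternates between reassigning items to the fitted values and refitting those values.*

*(b) We have $1/\lambda\le\kappa(H)\le d/\lambda$. If $d\ge2$ and all pairwise correlations equal $\rho\in[0,1)$, then*

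$$\frac1\lambda=\frac1{1-\rho},\qquad\kappa(H)=\frac{1+(d-1)\rho}{1-\rho}.$$

When many features move together, one-pass clustering can thus lose a factor proportional to their number. Alternating refinement of the kind discussed in Appendix B.2 of Cohen et al. (2022) does not repair this in the worst case. For equicorrelated features, Algorithm 1 removes the dependence on $d$.

## 6. Conclusion

For $\lambda$-conditioned linear demand models with an unrestricted number of features, the approximation threshold of the aggregation problem is $1/\lambda$ unless P = NP. Repeated one-dimensional clustering comes arbitrarily close to it.

These guarantees concern the fitted objective. They do not by themselves imply better out-of-sample prediction than DAC. We also leave open the exact threshold for each fixed $d\ge2$. For $d=2$ and small $\lambda$, we determine it only up to an absolute constant.

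## Appendix A: Standard Results and an Auxiliary Lemma

### A.1. Sources of Hardness

A *Label Cover* instance is a bipartite graph with edge set $E$, finite left and right label sets, and a map $\pi_e$ from left labels to right labels for each edge $e$. A labeling satisfies $e$ if $\pi_e$ maps the label of its left endpoint to that of its right endpoint.

**Fact 1** (Arora et al. 1998, Raz 1998). For every $\delta>0$, it is NP-hard to distinguish Label Cover instances in which all edges can be satisfied from those in which at most $\delta|E|$ edges can be satisfied.

**Fact 2** (Papadimitriou and Yannakakis 1991, Arora et al. 1998). There are constants $\Delta$ and $\gamma\in(0,1)$ with the following property. Given a graph $(V,E)$ of maximum degree at most $\Delta$ and an integer $s$, it is NP-hard to distinguish whether its minimum vertex cover has size at most $s$ or at least $s+\gamma|E|$.

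In a regular graph, let $\Phi(S)$ be the probability that a random edge from a uniformly random vertex of $S$ leaves $S$. The next statement is a conjecture, and we use it only in Proposition 3(b).

**Small-Set Expansion Hypothesis** (Raghavendra and Steurer 2010). For every $\eta>0$, there is $\delta>0$ such that the following two cases are NP-hard to distinguish for regular graphs on $N$ vertices:

- some set of $\delta N$ vertices has $\Phi(S)\le\eta$;
- every set of $\delta N$ vertices has $\Phi(S)\ge1-\eta$.

### A.2. Constructing Instances

We specify instances through $H$ and $\hat b$. A rational $H\succ0$ can be written as $X'X$, with $X$ rational, in polynomial time. To do so, use Gaussian elimination to write $H$ as a sum of rational terms $(p/q)vv'$ with $p,q>0$. Then split $pq/q^2$ into rational squares using the binary expansion of $pq$. The data $X_i=X$ and $Y_i=X\hat b_i$ have zero decentralized error.

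Several constructions take $\hat b_{i,l}=Mu_{i,l}+x_{i,l}$ with $M$ large. We call the integer $u_{i,l}$ the *site* of item $i$ in feature $l$, and $x_{i,l}$ its *offset*. Two items are *twins* if they have the same sites and opposite offsets $\pm x$.

**Lemma 1.** *Suppose that $H\succeq hI$ with $h>0$, and that all offsets have absolute value at most $a$.*

*(a) If $L(b)\le K$ and $M>2(a+\sqrt{K/h})$, then items at different sites of a feature receive different coefficients for that feature.*

*(b) If twins with offsets $\pm x$ receive equal coefficients for all features in a set $U$, then their combined loss is at least*
$$2\min\{e'He:\ e_l=x_l\text{ for all }l\in U\}.$$

*Proof.* For (a), we have $|b_{i,l}-Mu_{i,l}|\le a+\sqrt{K/h}<M/2$. For (b), let $e^+$ and $e^-$ be the twins' residuals $b_i-\hat b_i$. The vector $e=(e^--e^+)/2$ agrees with $x$ on $U$. By the parallelogram law, the combined loss is at least $2e'He$. □

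Whenever we bound a loss by some $K$, we choose $M$ as in part (a). Each fitted value then belongs to one site, and each occupied site carries at least one value.

## Appendix B: Proofs of Statements

### Proof of Proposition 1

**Part (a).** The algorithm makes $d(T+1)$ calls, and $T=r(r+1)d$. Each call returns weighted means of its targets. Given the chosen clusters, each round is therefore an affine map whose coefficients have polynomial bit size. The common denominator and the numerators grow by polynomially many bits per round, which proves the claim.

**Part (b).** In this proof, $H$, $D$, and $A$ denote the block-diagonal matrices with blocks $H_i$, $D_i$, and $A_i$. Write $\langle u,v\rangle_A=u'Av$ and $\|u\|_A^2=u'Au$, and likewise for $H$ and $D$. A correlation matrix has trace $d$, so

$$0\preceq A\preceq H\preceq dD.\tag{2}$$

Let $q(b)=\|b-\hat b\|_D^2+c(b)$, $e^t=b^t-\hat b$, and $q_t=q(b^t)$. Let $\bar b$, $\bar e$, and $\bar q$ be the averages of $b^t$, $e^t$, and $q_t$ over $t$.

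Fix any $b^\circ$ of finite price, and put $e^\circ=b^\circ-\hat b$ and $V=\|e^\circ\|_A^2+q(b^\circ)$. Since $D\preceq H/\lambda$,

$$V=L(b^\circ)+(1-\lambda)\|e^\circ\|_D^2+c(b^\circ)\le L(b^\circ)/\lambda+c(b^\circ).\tag{3}$$

• *Step 1. We have $\|\bar e\|_A^2+\bar q\le(1+1/r)V$.*

Let $\tau_t=t+t_0$ and $g=S^{t-1}/\tau_t$. The target in round $t$ is $z=\hat b-D^{-1}Ag$, so

$$\|b-z\|_D^2+c(b)=q(b)+2\langle g,b-\hat b\rangle_A+\text{constant}.$$

The left side separates over features and is minimized by $b^t$. Comparing with $b^\circ$ gives

$$q_t+2\langle g,e^t\rangle_A\le q(b^\circ)+2\langle g,e^\circ\rangle_A\le V+\|g\|_A^2.$$

By (2), $\|e^t\|_A^2\le dq_t$. Therefore,

$$
\begin{aligned}
\frac{\|S^t\|_A^2}{\tau_t}
&=\frac{\|S^{t-1}\|_A^2}{\tau_t}+2\langle g,e^t\rangle_A+\frac{\|e^t\|_A^2}{\tau_t}\\
&\le\Big(\frac1{\tau_t}+\frac1{\tau_t^2}\Big)\|S^{t-1}\|_A^2+V-\Big(1-\frac d{t_0}\Big)q_t.
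\end{aligned}
$$

Since $1/\tau_t+1/\tau_t^2\le1/\tau_{t-1}$, summing over $t$ and dividing by $T$ yields

$$\frac{T}{T+t_0}\|\bar e\|_A^2+\Big(1-\frac d{t_0}\Big)\bar q\le V.$$

Both coefficients equal $r/(r+1)$, which proves Step 1.

• *Step 2. We have $L(b^{\mathrm{AC}})+c(b^{\mathrm{AC}})\le\|\bar e\|_A^2+\bar q$.*

Consider the rounding of feature $l$. As a function of that column $v$, the loss equals $\sum_i(H_i)_{l,l}(v_i-z_i)^2$ plus a constant. The update therefore minimizes the loss plus the price of feature $l$.

Just before the update, the column equals $\bar b_{\cdot,l}$. Replacing it by $b^t_{\cdot,l}$, with $t$ uniformly random, would increase the expected loss by exactly

$$w_l=\frac1T\sum_t\sum_i(H_i)_{l,l}(b^t_{i,l}-\bar b_{i,l})^2,$$

because the linear term has mean zero. The actual change in loss, plus the price of the new column, is thus at most $w_l+\frac1T\sum_tc_l(\#(b^t_{\cdot,l}))$.

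Now sum over $l$ and use $\sum_lw_l=\frac1T\sum_t\|e^t\|_D^2-\|\bar e\|_D^2$. Since $H-D\preceq A$, we obtain

$$L(b^{\mathrm{AC}})+c(b^{\mathrm{AC}})\le\|\bar e\|_H^2-\|\bar e\|_D^2+\bar q\le\|\bar e\|_A^2+\bar q.$$

Combining both steps with (3) and minimizing over $b^\circ$ completes the proof. □

### Proof of Proposition 2

Fix a rational $\delta\in(0,1/10]$ with $\lambda_1:=(1+\delta)\lambda\le1$, and take an instance from Fact 1.

• *Step 1. A linear system for the labelings.*

Introduce a variable $f_{e,a}$ for each edge $e$ and left label $a$. Impose three families of equations:

1. $\sum_af_{e,a}=1$ for each edge $e$.
2. $f_{e,a}=f_{e',a}$ for each $a$, whenever $e$ and $e'$ share their left endpoint.
3. $\sum_{a:\pi_e(a)=a'}f_{e,a}=\sum_{a:\pi_{e'}(a)=a'}f_{e',a}$ for each right label $a'$, whenever $e$ and $e'$ share their right endpoint.

Write this system as $Cf=h$. The matrix $C$ has entries in $\{0,\pm1\}$ and, say, $\nu$ rows. A labeling that satisfies all edges gives a binary solution with $\|f\|^2=|E|$.

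Suppose instead that at most $\delta|E|$ edges can be satisfied. We claim that

$$f\ge0\ \text{ and }\ \|Cf-h\|_\infty\le\delta\quad\Longrightarrow\quad\sum_{e,a}f_{e,a}(1-f_{e,a})\ge(1-5\delta)|E|.\tag{4}$$

For each nonisolated vertex, fix an incident edge $e_0$ and independently draw $a$ with probability proportional to $f_{e_0,a}$. Give a left vertex the label $a$ and a right vertex the label $\pi_{e_0}(a)$. By the approximate equations, each edge $e$ is satisfied with probability at least

$$\sum_a\frac{(f_{e,a}-\delta)_+^2}{(1+\delta)^2}\ge\frac{\sum_af_{e,a}^2-2\delta(1+\delta)}{(1+\delta)^2}.$$

Summing over edges gives $\|f\|^2\le[\delta(1+\delta)^2+2\delta(1+\delta)]|E|\le4\delta|E|$. Since $\sum_{e,a}f_{e,a}\ge(1-\delta)|E|$, claim (4) follows.

If $Cf=h$ has no real solution, we know that the instance is not satisfiable. We may therefore assume that it has one. Let $f^\circ$ be the solution of minimum Euclidean norm, which is rational and computable in polynomial time.

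• *Step 2. A $\lambda$-conditioned Gram matrix.*

Set $\Lambda=|E|/\delta^2$, $B=\lceil\Lambda\nu/\delta\rceil$, and $K=B|E|$. Create a block of $B$ features for each variable $j=(e,a)$. For $x\in\mathbb R^d$, let $f_j(x)$ be the mean of $x$ over block $j$. Define $H$ by

$$x'Hx=\sum_j\sum_{l\in\text{block }j}(x_l-f_j(x))^2+B\lambda_1\|f(x)\|^2+B\Lambda\|Cf(x)\|^2.$$

The first term equals $\|x\|^2-B\|f(x)\|^2$, so $H\succeq\lambda_1I$. Each diagonal entry of $H$ is at most $1-1/B+\lambda_1/B+\Lambda\nu/B\le1+\delta$. Hence $H$ is $\lambda$-conditioned.

Let $y\in\mathbb R^d$ equal $f_j^\circ$ on block $j$. For $x\in\{0,1\}^d$ and $f=f(x)$,

$$\|x-y\|_H^2=B\Big[\sum_jf_j(1-f_j)+\lambda_1\|f-f^\circ\|^2+\Lambda\|Cf-h\|^2\Big].\tag{5}$$

In the satisfiable case, choose $x$ constant on blocks so that $f$ is a binary solution. As $f^\circ$ is orthogonal to $\ker C$, we have $\|f-f^\circ\|^2\le\|f\|^2=|E|$. Thus (5) is at most $\lambda_1K$.

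In the other case, (5) is at least $(1-5\delta)K$ for every binary $x$. Indeed, either (4) applies or the last term contributes more than $K$.

• *Step 3. The items.*

Let $\zeta=\delta/(2d)$ and $W=\lceil K/(\lambda\zeta^2)\rceil$. Take one item with $\hat b_1=y$, $W$ items with $\hat b_i=0$, and $W$ items with $\hat b_i=\mathbf 1$. Set every $k_l=2$. This instance has polynomial size. In the satisfiable case, using the values 0 and 1 gives $\mathrm{OPT}\le(1+\delta)\lambda K$.

In the other case, consider a feasible $b$ with $L(b)\le K$. In each group of $W$ items, some item has $\|b_i-\hat b_i\|\le\zeta$. The two values of each feature are therefore within $\zeta$ of 0 and 1, respectively. Hence $\|b_1-x\|_\infty\le\zeta$ for some binary $x$, and

$$\|b_1-x\|_H^2\le\operatorname{tr}(H)\,d\zeta^2\le\delta^2K.$$

The triangle inequality gives $L(b)\ge(\sqrt{1-5\delta}-\delta)^2K$. This bound also holds trivially if $L(b)>K$.

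The ratio of the bounds in the two cases tends to $1/\lambda$ as $\delta\downarrow0$. For small $\delta$, an $\alpha$-approximation therefore distinguishes the cases of Fact 1. □

### Proof of Proposition 3

**Part (a).** Let $\lambda\le1/2$, and define $H$ by

$$v'Hv=(1-\lambda)(v_1-v_2)^2+\lambda(v_1^2+v_2^2).$$

This matrix has unit diagonal and is $\lambda$-conditioned. Take a graph from Fact 2, and greedily compute a proper coloring $z:V\to\{1,\dots,\Delta+1\}$.

• *Step 1. Construction.*

Feature 1 has a site for each vertex and each edge. Feature 2 has a site for each edge. Write $[u,x]$ for the number at site $u$ with offset $x$. We call the following numbers *pinned*:

- in feature 1, $[p,0]$ for each vertex $p$, and $[e,z_p]$ and $[e,z_q]$ for each edge $e=\{p,q\}$;
- in feature 2, $[e,0]$ for each edge $e$.

For each pinned number, add $W=\lceil16|E|/\lambda\rceil$ identical items with that number as one coordinate and any pinned number of the other feature as the other coordinate. For each edge $e=\{p,q\}$, add three *test items* with estimates

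$$([p,0],[e,z_p]),\qquad([q,0],[e,z_q]),\qquad([e,0],[e,0]).$$

Set $k_1=|V|+2|E|+s$ and $k_2=2|E|$.

• *Step 2. A vertex cover $S$ of size at most $s$ gives $\mathrm{OPT}\le4\lambda(\Delta+1)^2|E|$.*

Use all pinned numbers. In feature 1, add $[p,-z_p]$ for each $p\in S$. For each edge $e=\{p,q\}$, name its endpoints so that $p\in S$, and add $[e,z_q]$ in feature 2. The three test items can then have residuals $(-z_p,-z_p)$, $(0,0)$, and $(z_q,z_q)$. All other items are fitted exactly, which proves Step 2.

• *Step 3. If every cover has size at least $s+\gamma|E|$, then $\mathrm{OPT}\ge\gamma|E|/32$.*

Let $b$ be feasible with $L(b)\le|E|$. By the choice of $W$, each pinned number has a fitted value within $1/4$ of it. Select one such value for each pinned number; the selected values are distinct. Call the remaining values *free*. Feature 1 has at most $s$ free values, and feature 2 has at most $|E|$.

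Call a test item *bad* if its two residuals differ by at least $1/4$. A bad item has loss at least $1/32$. Let $S$ and $E_1$ be the sets of vertices and edges whose sites carry a free value in feature 1. Then $|S|+|E_1|\le s$. Let $E_0$ and $E_2$ be the sets of edges with no free value and with at least two free values in feature 2. The budget implies $|E_2|\le|E_0|$.

If $e\in E_0\setminus E_1$, its third test item has first residual at least $3/4$ and second residual at most $1/4$. That item is bad.

Suppose that $e=\{p,q\}$ has no endpoint in $S$ and that its first two test items are not bad. Their feature-2 values then have offsets at distance less than $1/2$ from $z_p$ and $z_q$, respectively. These values are distinct and free, so $e\in E_2$.

It follows that the number of edges not covered by $S$ is at most $|E_1|$ plus the number of bad items. The graph thus has a cover of size at most $s$ plus the number of bad items. At least $\gamma|E|$ items must be bad, which proves Step 3.

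Part (a) follows with $c_0=\gamma/[256(\Delta+1)^2]$.

**Part (b).** Fix a small $\eta>0$ and let $d=\lceil1/\eta\rceil$. Take a regular graph from the hypothesis, with $s=\delta N\ge2$. The stated matrix $H$ satisfies $H\succeq\lambda I$ and has diagonal entries at most one, so it is $\lambda$-conditioned.

Each feature has a site for each vertex and a budget $k_l=2N-s$. For every vertex $u$ and every ordered tuple $(v_1,\dots,v_d)$ of its neighbors, with repetition, create twins with sites $v_l$ and offsets $\pm\mathbf 1$. The number $\Omega$ of twin pairs is polynomial because $d$ is fixed. Put $K=2\Omega d\delta$.

Expectations below are over a uniformly random pair. Thus $u$ is uniform, and the $v_l$ are independent random neighbors of $u$. For a set $S$, let $p_S(u)$ be the fraction of neighbors of $u$ that lie in $S$.

• *Step 1. If $|S|=s$ and $\Phi(S)\le\eta$, then $\mathrm{OPT}\le(\lambda+2\eta)K$.*

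In every feature, use the offset 0 at sites in $S$ and the offsets $\pm1$ at all other sites. If a fraction $f$ of a pair's sites lies in $S$, that pair has loss $2d[f-(1-\lambda)f^2]$. We have $\mathbb Ef=\delta$, and Jensen's inequality gives

$$\mathbb Ef^2\ge\mathbb E\,p_S(u)^2\ge\delta(1-\eta)^2.$$

This proves Step 1.

• *Step 2. If every set of size $s$ has $\Phi\ge1-\eta$, then $\mathbb E\,p_S(u)^2\le6\eta\delta$ whenever $|S|=s$.*

The function $p_S$ takes values in $[0,1]$ and sums to $s$. It is therefore a convex combination of indicators of sets of size $s$. For one such set $S'$, and $Z=S\cup S'$,

$$\mathbb E\,p_S(u)^2\le\mathbb P[u\in S',\,v_1\in S]\le\mathbb P[u,v_1\in Z].$$

A uniformly random $s$-subset of $Z$ contains any given one or two vertices of $Z$ with probability at least $s(s-1)/[2s(2s-1)]\ge1/6$. Each fixed $s$-subset contains both $u$ and $v_1$ with probability at most $\eta\delta$. Hence $\mathbb P[u,v_1\in Z]\le6\eta\delta$.

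• *Step 3. In the case of Step 2, $\mathrm{OPT}\ge(1-7\eta/\lambda)K$.*

Let $b$ be feasible with $L(b)\le K$. By Lemma 1(a) and the budget, each feature $l$ has a set $S_l$ of $s$ sites that carry only one value each. For a given pair, let $U=\{l:v_l\in S_l\}$ and $f=|U|/d$.

We have $H^{-1}=I+(1/\lambda-1)\mathbf 1\mathbf 1'/d$. If $U$ is nonempty and $e$ equals one on $U$, the Cauchy–Schwarz inequality gives

$$e'He\ge\frac{(\mathbf 1_U'e)^2}{\mathbf 1_U'H^{-1}\mathbf 1_U}=\frac{df}{1+(1/\lambda-1)f}\ge d\Big(f-\frac{f^2}{\lambda}\Big).$$

The final bound is trivial if $U$ is empty. By Lemma 1(b), $L(b)\ge2\Omega d\,\mathbb E[f-f^2/\lambda]$. Moreover, $\mathbb Ef=\delta$. Conditioning on $u$ and using Step 2 yields

$$\mathbb Ef^2\le\frac1d\sum_l\mathbb E\,p_{S_l}(u)^2+\frac\delta d\le7\eta\delta.$$

This proves Step 3. The ratio $(1-7\eta/\lambda)/(\lambda+2\eta)$ exceeds $\alpha$ for small $\eta$, which completes the proof. □

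### Proof of Proposition 4

**Part (a).** We first prove the upper bound and then construct instances that approach it.

• *Step 1. The ratio is at most $\kappa(H)$.*

Let $\Gamma$ attain $\kappa(H)$. Let $e^0$ be the residual of the $k$-means solution and $e^*$ that of an optimal solution. The $k$-means solution minimizes the sum of squared residuals of each feature separately, so

$$\sum_i\|e_i^0\|_H^2\le\kappa(H)\sum_i\|e_i^0\|_\Gamma^2\le\kappa(H)\sum_i\|e_i^*\|_\Gamma^2\le\kappa(H)\,\mathrm{OPT}.$$

Refitting and reassigning cannot increase the loss. If $\kappa(H)=1$, we are done. Otherwise, fix $1\le\kappa'<\kappa(H)$.

• *Step 2. There are nonzero $P,Q\succeq0$ with equal diagonals and $\operatorname{tr}(HP)\ge\kappa'\operatorname{tr}(HQ)$.*

No diagonal $\Gamma$ satisfies $H\prec\Gamma\prec\kappa'H$, since $\Gamma/\kappa'$ would contradict the definition of $\kappa(H)$. The affine space of pairs $(\Gamma-H,\ \kappa'H-\Gamma)$ thus misses the open cone of positive definite pairs. By separation, there are $P,Q\succeq0$, not both zero, such that

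$$\operatorname{tr}[P(\Gamma-H)]+\operatorname{tr}[Q(\kappa'H-\Gamma)]\le0\quad\text{for all diagonal }\Gamma.$$

The coefficient of $\Gamma$ must vanish. Hence $P$ and $Q$ have equal diagonals, and both are nonzero. Taking $\Gamma=0$ proves Step 2.

• *Step 3. Construction.*

Write $P=\sum_jx^j(x^j)'$ and $Q=\sum_jy^j(y^j)'$, and let $N$ be large. For each $j$, create $N^2$ twin pairs with offsets $\pm x^j$ and $N^2$ twin pairs with offsets $\pm y^j$. Call them $P$-pairs and $Q$-pairs. Assign their sites in feature $l$ as follows:

- If $x_l^j\ne0$, divide the pairs with offsets $\pm x^j$ into sites of $\lfloor N/(x_l^j)^2\rfloor$ pairs each. The last site may be smaller.
- If $y_l^j\ne0$, divide the pairs with offsets $\pm y^j$ into sites of $\lfloor N/(y_l^j)^2\rfloor+1$ pairs each. The last site absorbs the remainder.
- Place all pairs with zero offset in feature $l$, if there are any, at one further site.

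There are $NP_{l,l}+O(1)$ sites of the first kind, which we call $P$-sites, and $NQ_{l,l}+O(1)$ of the second kind, which we call $Q$-sites. These counts differ by $O(1)$. Let $k_l$ be the total number of sites plus the number of $Q$-sites, and take $M$ large.

• *Step 4. The ratio is at least $\kappa'-o(1)$.*

By Lemma 1(a), applied to a single feature, $k$-means gives each site at least one value. A second value reduces the cost of a site to zero. It saves at most $2N$ at a $P$-site and more than $2N$ at a $Q$-site. Hence $k$-means splits exactly the $Q$-sites.

The twins of every $P$-pair then share all their coefficients. By Lemma 1(b), the refitted loss is at least $2N^2\operatorname{tr}(HP)$. The $k$-means values attain this bound, so refitting leaves them unchanged. Reassignment does not help either. The $Q$-pairs have zero loss, and each $P$-pair has only one fitted value at each of its sites, with all other values far away.

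Alternatively, give each $Q$-site one value at offset zero, and split as many $P$-sites as the budgets allow. Only $O(1)$ of the $P$-sites remain unsplit, and they contain $O(N)$ pairs. Thus

$$\mathrm{OPT}\le2N^2\operatorname{tr}(HQ)+O(N).$$

Step 1 shows that $\mathrm{OPT}>0$. Letting $N\to\infty$ and then $\kappa'\uparrow\kappa(H)$ proves part (a).

**Part (b).** Let $D$ be the diagonal part of $H$. If $\Gamma\preceq H\preceq\kappa\Gamma$, then $D\preceq\kappa\Gamma\preceq\kappa H$, so $\kappa\ge1/\lambda$. The inequalities $\lambda D\preceq H\preceq dD$ give $\kappa(H)\le d/\lambda$.

In the equicorrelated case, rescale $H$ to have unit diagonal, which leaves $\kappa(H)$ unchanged. Averaging a feasible $\Gamma$ over all permutations of the features gives a feasible multiple of $I$. Hence $\kappa(H)$ is the ratio of the extreme eigenvalues of $H$, which are $1+(d-1)\rho$ and $1-\rho$. □
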